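# A Short Proof of the Homem-de-Mello–Rubinstein Convergence Theorem via Sample Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the adaptive cross-entropy (CE) algorithm of Homem-de-Mello and Rubinstein for estimating rare event probabilities. Their convergence theorem assumes that the rare event has positive probability under every admissible parameter and that the prescribed increment between levels is positive. It asserts that, with probability one, the algorithm stops in finite time at a solution of the sample CE program. We give a two-paragraph proof under the same assumptions. It replaces the asymptotic theory of sample quantiles by the observation that one sample point in the rare event is enough to complete an iteration. It also shows that the sample size need not be increased.

## 1 Introduction

Small probabilities are commonly estimated by *importance sampling*: one simulates under a distribution that makes the event more likely and corrects the result by a likelihood ratio. The *cross-entropy* method [3, 9] selects this distribution from a parametric family by fitting it to a sequence of increasingly rare events. The levels defining those events are sample quantiles, and in the basic method they may never reach the target.

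Homem-de-Mello and Rubinstein [6] addressed this by requiring each level either to reach the target or to exceed its predecessor by a fixed $\delta>0$. Their algorithm adjusts the order of the quantile and the sample size until the requirement is met. Their main theorem [6, Proposition 5.3] states that, if the rare event has positive probability under every admissible parameter, then with probability one (w.p.1) the algorithm reaches a solution of the sample CE program in finitely many iterations. Related adaptive schemes are analyzed by Homem-de-Mello [5], by Hu, Fu and Marcus [7] for global optimization, and by Héas [4] for reduced models.

The proof in [6] goes through the large-sample behavior of quantiles. A quantile is identified, by a subdifferential calculation, with a solution of a convex stochastic program. The argument then splits into two cases, according to whether the target can be strictly exceeded. It uses three outside results: consistency of sample average approximations [10], large deviations bounds for their solutions [8], and finite convergence under finitely supported distributions [11].

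Our purpose is to show that none of this is needed. The algorithm may choose the order of the quantile *after* seeing the sample, so the sample maximum is always available to it. It therefore never discards a sample containing a point of the rare event. Since discarding a sample leaves the sampling distribution unchanged, the only limit we need is $(1-p)^k\to0$ for $0<p\le 1$.

That repeated sampling eventually hits a set of positive probability is the classical argument for random search; see Solis and Wets [12]. Costa, Jones and Kroese [2] use reasoning of this kind for the CE method in discrete optimization. Counting increments of size $\delta$ is taken from [6]. Our contribution is to reduce the theorem to these two facts by means of the sample maximum. We are not aware of an earlier proof along these lines, although our line-by-line comparison is with [6] only, and not with the proofs for the variants in [4, 5, 7].

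Sections 2 and 3 give the notation and the algorithm, and section 4 illustrates the idea. The theorem is proved in section 5 as Proposition 5.3. For completeness, that section also proves the two auxiliary propositions of [6] under their original assumptions, but the proof of the theorem uses neither.

## 2 Background on Cross-Entropy and Sample Quantiles

### 2.1 The Cross-Entropy Programs

Let $\{f(\cdot,\mathbf v):\mathbf v\in V\}$ be a family of densities or probability mass functions on $\mathbb R^n$, and let $\mathcal M:\mathbb R^n\to\mathbb R$ be measurable. Fix a target $x\in\mathbb R$ and write

$$p(\mathbf v):=P_{\mathbf v}(\mathcal M(\mathbf Z)\ge x),$$

where the subscript indicates that $\mathbf Z\sim f(\cdot,\mathbf v)$. The quantity to be estimated is $p(\mathbf u)$ for a given $\mathbf u\in V$. A parameter is *CE-optimal* if it solves

$$\max_{\mathbf v\in V}\ \mathbb E_{\mathbf u}\big[I_{\{\mathcal M(\mathbf Z)\ge x\}}\ln f(\mathbf Z,\mathbf v)\big],\tag{2.1}$$

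with the convention $0\ln0=0$.

We call an i.i.d. sample $\mathbf Z_1,\dots,\mathbf Z_N$ a *batch*. Put $W(\mathbf z,\mathbf u,\mathbf w):=f(\mathbf z,\mathbf u)/f(\mathbf z,\mathbf w)$. For a batch drawn from $f(\cdot,\mathbf w)$, the *sample CE program at level* $\gamma$ is

$$\max_{\mathbf v\in V}\ \frac1N\sum_{i=1}^N I_{\{\mathcal M(\mathbf Z_i)\ge\gamma\}}\,W(\mathbf Z_i,\mathbf u,\mathbf w)\ln f(\mathbf Z_i,\mathbf v).\tag{2.2}$$

At level $x$ this is program (2.21) of [6].

### 2.2 Sample Quantiles

Arrange the values $\mathcal M(\mathbf Z_i)$ as $\mathcal M_{(1)}\le\dots\le\mathcal M_{(N)}$. For $0<\rho<1$, the *sample $(1-\rho)$-quantile* is

$$q_N(\rho):=\mathcal M_{(\lceil(1-\rho)N\rceil)}.$$

It is nonincreasing in $\rho$. When $\rho<1/N$ the index equals $N$, so

$$q_N(\rho)=\max_{i\le N}\mathcal M(\mathbf Z_i)\qquad\text{for }0<\rho<1/N.\tag{2.3}$$

## 3 The Adaptive Algorithm

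We now restate Algorithm 5.2 of [6], keeping its step numbers. The inputs are an initial batch size $N\ge1$ and constants $\rho\in(0,1)$, $\delta>0$ and $\alpha\ge1$. (In [6], $\alpha>1$.)

**Algorithm 3.1:**

1. Draw a batch from $f(\cdot,\mathbf u)$. Put $\hat\gamma_0:=q_N(\rho)$ and $t:=1$.
2. Let $\hat{\mathbf v}_t$ solve (2.2) at level $\hat\gamma_{t-1}$ for the current batch.
3. Draw a fresh batch of size $N$ from $f(\cdot,\hat{\mathbf v}_t)$, and put $\rho_t:=\rho$.
4. Put $\hat\gamma_t:=q_N(\rho_t)$.
5. If $\hat\gamma_t\ge x$, let $\hat{\mathbf v}_T$ solve (2.2) at level $x$ for the current batch, and go to step 7.
6. Otherwise, put $b_t:=\min\{x,\hat\gamma_{t-1}+\delta\}$ and take the first alternative that applies:
   - (a) If $\hat\gamma_t\ge b_t$, increase $t$ by one and return to step 2.
   - (b) If $q_N(\bar\rho)\ge b_t$ for some $\bar\rho\in(0,\rho_t)$, put $\rho_t:=\bar\rho$ and return to step 4.
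   - (c) *Discard* the batch, put $N:=\lceil\alpha N\rceil$ and return to step 3.
7. Estimate $p(\mathbf u)$ by averaging $I_{\{\mathcal M(\mathbf Z_i)\ge x\}}W(\mathbf Z_i,\mathbf u,\hat{\mathbf v}_T)$ over a batch from $f(\cdot,\hat{\mathbf v}_T)$, and stop.

By *iteration $t$* we mean the part of the run in steps 2–6 during which the counter equals $t$. As is implicit in [6], we take the algorithm to be well defined: the programs it solves have maximizers, and all choices are made measurably.

## 4 An Example

The following example shows both why the algorithm stops and why an assumption is required.

**Example 4.1** Let $Z$ be Bernoulli with mean $v$, and let $\mathcal M(z)=z$, $x=1$ and $0<u<1$. With probability $(1-u)^N$ the initial batch contains only zeros. In that case $\hat\gamma_0=0$ and the objective in step 2 is $\ln(1-v)$.

Take first $V=[\varepsilon,1-\varepsilon]$ with $0<\varepsilon<\min\{\rho,u,1-u\}$. Then $\hat v_1=\varepsilon$, and the true $(1-\rho)$-quantile under $\hat v_1$ is $0$. Nevertheless, by (2.3), the first batch containing a one brings the algorithm to step 7, either directly or through step 6(b). Such a batch occurs w.p.1.

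Take instead $V=[0,1]$. Then $\hat v_1=0$, every later batch contains only zeros, and step 6(c) is repeated forever. Thus $p(u)>0$ alone does not guarantee termination.

## 5 Convergence of the CE Method

The second situation in the example is excluded by the hypothesis of [6].

**Assumption A:** $p(\mathbf v)>0$ for every $\mathbf v\in V$.

The three propositions below carry the same numbers as their counterparts in [6]. Their proofs are independent, so a reader interested only in the main theorem can go directly to section 5.3.

### 5.1 The Deterministic Version

Recall that $\gamma$ is a $(1-\rho)$-quantile under $\mathbf v$ if $P_{\mathbf v}(\mathcal M(\mathbf Z)\ge\gamma)\ge\rho$ and $P_{\mathbf v}(\mathcal M(\mathbf Z)\le\gamma)\ge1-\rho$. Let $\gamma(\mathbf v,\rho)$ be any such quantile. The version of the algorithm with exact expectations is as follows.

**Algorithm 5.1:** Put $\mathbf v_0:=\mathbf u$ and $\gamma_0:=\gamma(\mathbf u,\rho)$. For $t=1,2,\dots$:

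1. Let $\mathbf v_t$ maximize $\mathbb E_{\mathbf v_{t-1}}\big[I_{\{\mathcal M(\mathbf Z)\ge\min\{x,\gamma_{t-1}\}\}}W(\mathbf Z,\mathbf u,\mathbf v_{t-1})\ln f(\mathbf Z,\mathbf v)\big]$ over $\mathbf v\in V$.
2. If $\gamma_{t-1}\ge x$, stop and return $\mathbf v_t$.
3. Otherwise, choose $\rho_t$ so that $\gamma_t:=\gamma(\mathbf v_t,\rho_t)\ge\min\{x,\gamma_{t-1}+\delta\}$.

Here, and only here, we need the support condition imposed on importance sampling densities in [6, section 2.1]: they are positive wherever $I_{\{\mathcal M(\mathbf z)\ge x\}}f(\mathbf z,\mathbf u)$ is. The proof is essentially the one in [6].

**Proposition 5.1** *Suppose that Assumption A and the support condition hold, and let $\delta>0$. Then Algorithm 5.1 returns a CE-optimal parameter after finitely many iterations.*

**Proof.** Let $0<\rho_t<p(\mathbf v_t)$. No $\gamma<x$ is a $(1-\rho_t)$-quantile under $\mathbf v_t$, because $P_{\mathbf v_t}(\mathcal M(\mathbf Z)\le\gamma)\le1-p(\mathbf v_t)<1-\rho_t$. Step 3 is therefore always possible. By induction $\gamma_t\ge\min\{x,\gamma_0+t\delta\}$, so the algorithm stops. The last program it solves has level $x$, and a change of measure turns that program into (2.1). ■

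### 5.2 Quantiles of Fixed Order

The next statement is the one for which [6] uses stochastic programming. It follows, with an explicit rate, from the standard relation between order statistics and binomial counts together with Chernoff's method [1].

**Proposition 5.2** *Suppose that Assumption A holds. Let $\mathbf v\in V$, let $\mathbf Z_1,\mathbf Z_2,\dots$ be i.i.d. from $f(\cdot,\mathbf v)$, and write $p=p(\mathbf v)$. Fix any $\rho_x\in(0,p)$ and put $c:=p-\rho_x-\rho_x\ln(p/\rho_x)$. Then $c>0$ and, for every $N\ge1$,*

$$P\big(q_N(\rho)\ge x\text{ for all }\rho\in(0,\rho_x]\big)\ge1-e^{-cN}.\tag{5.1}$$

*Moreover, w.p.1 there is a finite $N_x$ such that $q_N(\rho)\ge x$ for all $\rho\in(0,\rho_x]$ and all $N\ge N_x$.*

**Proof.** We have $c>0$ because $\ln y<y-1$ for $y>1$. Let $S_N$ count the indices $i\le N$ with $\mathcal M(\mathbf Z_i)\ge x$. Then

$$q_N(\rho)\ge x\iff N-S_N<\lceil(1-\rho)N\rceil\iff S_N>\rho N.$$

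The event in (5.1) thus fails exactly when $S_N\le\rho_xN$. With $s:=\rho_x/p<1$, Markov's inequality applied to $s^{S_N}$ gives

$$P(S_N\le\rho_xN)\le s^{-\rho_xN}(1-p+ps)^N\le s^{-\rho_xN}e^{-(p-\rho_x)N}=e^{-cN}.$$

These bounds are summable, so the last assertion follows from the Borel–Cantelli lemma. ■

### 5.3 The Main Theorem

We return to Algorithm 3.1. The proof uses only (2.3) and Assumption A.

**Proposition 5.3** *Suppose that Assumption A holds, and let $\delta>0$ and $\alpha\ge1$. Then w.p.1 Algorithm 3.1 stops after finitely many steps, and its output $\hat{\mathbf v}_T$ solves the sample CE program (2.2) at level $x$. The number of iterations is at most*

$$K:=\max\{1,\lceil(x-\hat\gamma_0)/\delta\rceil\}.$$

**Proof.** We show first that every iteration ends. A batch containing a point with $\mathcal M(\mathbf Z_i)\ge x$ is never discarded, since by (2.3) it has $q_N(\bar\rho)\ge x\ge b_t$ for all sufficiently small $\bar\rho>0$. Suppose that iteration $t$ is reached, and condition on the run up to the computation of $\hat{\mathbf v}_t$. Each batch of this iteration is a fresh sample from the same density $f(\cdot,\hat{\mathbf v}_t)$. Hence the conditional probability that $k$ successive batches are discarded is at most

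$$\big(1-p(\hat{\mathbf v}_t)\big)^k,\tag{5.2}$$

which tends to zero by Assumption A. Step 6(b) is taken at most once per batch, since it results in $\hat\gamma_t\ge b_t$. As there are only countably many $t$, w.p.1 every iteration that is reached ends after finitely many steps, in step 5 or in step 6(a).

An iteration ending in step 6(a) has $x>\hat\gamma_t\ge\min\{x,\hat\gamma_{t-1}+\delta\}$, and therefore $\hat\gamma_t\ge\hat\gamma_{t-1}+\delta$. If the first $K$ iterations all ended in this way, we would have

$$x>\hat\gamma_K\ge\hat\gamma_0+K\delta\ge x,$$

which is impossible. So one of them ends in step 5, where $\hat{\mathbf v}_T$ is chosen as a solution of (2.2) at level $x$. ■

The proof needs no uniform lower bound on $p(\mathbf v)$, and an atom of $\mathcal M(\mathbf Z)$ at $x$ requires no separate treatment. It also deals directly with the random parameters and fresh batches that the algorithm uses, whereas Proposition 5.2 concerns a fixed parameter and a single growing sample.

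Exponential decay in the sample size is retained as well. Let $N_1,N_2,\dots$ be the successive batch sizes prescribed for iteration $t$; these are determined when the iteration begins. Since *every* point of a discarded batch misses the rare event, (5.2) improves to $(1-p(\hat{\mathbf v}_t))^{N_1+\dots+N_k}$.

## 6 Concluding Remarks

Under Assumption A and with $\delta>0$, the adaptive CE algorithm terminates for two reasons: one sample point in the rare event completes an iteration, and only finitely many increments of size $\delta$ fit below the target. Growth of the sample size plays no part, since $\alpha=1$ is allowed. Nor does the form of the update in step 2, since the proof uses only that $\hat{\mathbf v}_t\in V$.

The last point also indicates the limits of the theorem. Termination by itself does not show that the method is efficient, or that $\hat{\mathbf v}_T$ is close to a solution of (2.1). The latter question is discussed in [6], separately from the theorem, for $N\to\infty$ and under further regularity conditions. Showing that the method improves on crude Monte Carlo requires properties of the CE update that the termination argument never uses.
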